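# A square-root law for rational and kernel-based interpolation of frequency response functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frequency response can be reconstructed from $n$ samples by a rational function with free poles, as in the Loewner framework and the AAA method, or by linear interpolation with the Szegő kernel. We compare the two for responses consisting of a few dominant poles and a circular Gaussian background with Szegő covariance, which is the limiting model for many overlapping resonances. For every choice of sampling frequencies in a fixed band, the error of the rational interpolant exceeds that of the kernel interpolant by a factor $n^{1/2+o(1)}$ in probability. The expected logarithm of this factor is $\frac12\log n+O(1)$. With probability bounded away from zero, the rational interpolant also has at least a constant times $\sqrt n$ unstable poles. The proofs rest on a sum rule for random Hankel determinants that holds down to the scale $1/n$.

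## 1. Introduction

Let $f$ be the transfer function of a stable linear system, for instance
$$f(s)=\mathbf j^{\mathrm T}\left(s^2\mathbf M+s\mathbf D+\mathbf K\right)^{-1}\mathbf g$$
for a discretized acoustic or electromagnetic problem. Each evaluation requires a large linear solve. One therefore wants to recover $f(\mathrm i\omega)$ on a compact band $\Omega$ from a few values
$$f(\mathrm i\omega_1),\dots,f(\mathrm i\omega_n),\qquad \omega_1<\dots<\omega_n\ \text{ in }\Omega. \tag{1.1}$$

The established methods fit a rational function with free poles. They include vector fitting [11], the Loewner framework [2] and AAA [13]. Bect, Georg, Römer and Schöps [4] proposed instead to combine a low-order rational mean with minimum-norm interpolation for the Szegő kernel
$$k_\alpha(s,s_0)=\frac1{2\pi(2\alpha+s+\bar s_0)},\qquad s,s_0\in\Gamma_\alpha=\{\Re s>-\alpha\}.$$
For random circuits with a thousand resonators, they found the kernel interpolant more accurate than both AAA and vector fitting. This raises the question of whether a linear method really beats rational interpolation on systems with many poles, and by how much.

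**Remark 1.1.** The Szegő kernel arises naturally for such systems. Consider $\nu^{-1/2}\sum_j b_j/(s+\alpha-\mathrm it_j)$, where the $t_j$ form a Poisson process of rate $\nu$ and the $b_j$ are independent, identically distributed, rotation invariant and square integrable. Its covariance is a multiple of $k_\alpha$, and it becomes Gaussian as $\nu\to\infty$. This is the classical statistical description of frequency responses in rooms [15].

The classical convergence theory of rational interpolants, surveyed in [17], gives $n$th-root rates for Markov functions and for functions with singular sets of capacity zero. The connection with AAA is studied in [8]. These results do not apply to the limit process above, which has a natural boundary, and $n$th-root rates cannot detect algebraic factors. Work on random data has concentrated on Padé approximants, in particular on the clustering of their poles and zeros near a circle [3, 5, 10]. The breakdown of multipoint approximants under measurement noise is examined in [9]. We know of no earlier result that determines the error of a diagonal rational interpolant of a random function, relative to the best possible estimator, on an algebraic scale.

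In this paper we determine that error for the circular version of the Gaussian process model of [4]. Rational interpolation attains the optimal exponential rate but loses a factor $\sqrt n$, whatever the sampling frequencies are. We also show that its spurious poles enter the right half-plane in growing numbers.

Two ideas in the proofs are borrowed. The a priori bounds adapt the rank-two averaging argument of Aizenman and Molchanov [1]; averaging of this kind was applied to random Toeplitz matrices by Sen and Virág [16]. The sum rule exploits invariance under changes of variable, in the spirit of the loop equations of random matrix theory [12].

Section 2 states the model and the main theorems. Section 3 gives the results on random Hankel determinants from which they follow, and Section 4 concludes. All proofs are in Appendix A.

## 2. Rational and kernel-based interpolation

### 2.1. Gaussian process model

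Fix $\alpha,\sigma>0$, an integer $K\ge0$, distinct poles $p_1,\dots,p_K\in\Gamma_\alpha\setminus\mathrm i\Omega$ and nonzero residues $\beta_1,\dots,\beta_K$. Let
$$f(s)=\sum_{i=1}^K\frac{\beta_i}{s-p_i}+\xi(s), \tag{2.1}$$
where $\xi$ is a zero-mean complex Gaussian process with covariance $\sigma^2k_\alpha$ and zero pseudo-covariance. The frequencies in (1.1) are deterministic but otherwise arbitrary, and they may change with $n$.

**Definition 2.1.** The *kernel interpolant* $\hat f_n$ is the conditional mean of $f$ given the data (1.1). The *rational interpolant* $r_n$ is the rational function of degree at most $\lfloor n/2\rfloor$ that matches the data and, if $n$ is even, vanishes at infinity. Away from the training points, the *loss factor* is
$$\lambda_n(s)=\frac{|f(s)-r_n(s)|}{|f(s)-\hat f_n(s)|}.$$

The function $\hat f_n$ is the rational mean plus the Szegő interpolant of the residual data. It has the smallest mean square error of all estimators based on (1.1). The function $r_n$ exists and is unique almost surely. For even $n$ it is the Loewner interpolant. For odd $n$ it is what AAA returns, in exact arithmetic and without clean-up, when run up to $(n+1)/2$ support points.

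Throughout, $c$ and $C$ denote positive constants that depend only on the model, on $\Omega$, and on any compact set named in the statement. They never depend on $n$ or on the training frequencies. We always assume that $n$ is sufficiently large, in the same uniform sense.

### 2.2. Accuracy

**Theorem 2.2 (Square-root law).** *Let $\mathbb S\subset\Gamma_\alpha\setminus\{p_1,\dots,p_K\}$ be compact, for instance $\mathbb S=\mathrm i\Omega$. For every $s\in\mathbb S$ other than a training point,*

i) $\ \left|\,\mathsf E\log\lambda_n(s)-\tfrac12\log n\,\right|\le C$,

ii) $\ \mathsf E\left|\log\lambda_n(s)-\tfrac12\log n\right|\le C(\log n)^{2/3}$.

*In particular, $\log\lambda_n(s)/\log n\to\frac12$ in probability.*

The kernel interpolant is thus the more accurate one with probability tending to one. On average it gives $\frac12\log_{10}n+O(1)$ more correct digits. Conversely, the rational interpolant uses no information about the model, and yet it comes within an algebraic factor of an optimal error that decays exponentially.

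### 2.3. Spurious and unstable poles

**Theorem 2.3.** *Count the poles of $r_n$ with multiplicity, and let $\mathrm dA$ denote area measure.*

i) *For every continuous $\varphi$ with compact support in $\Gamma_\alpha$,*
$$\mathsf E\sum_{r_n(p)=\infty}\varphi(p)\;\longrightarrow\;\sum_{i=1}^K\varphi(p_i)+\int_{\Gamma_\alpha}\frac{\varphi(s)}{8\pi(\Re s+\alpha)^2}\,\mathrm dA(s).$$

ii) *With probability at least $c$, the function $r_n$ has at least $c\sqrt n$ poles with positive real part.*

The density in i) is half that of the zeros of $\xi$ (see [14]). By contrast, the poles of $\hat f_n$ lie at the points $p_i$ and $-2\alpha+\mathrm i\omega_j$, so $\hat f_n$ is stable whenever $f$ is.

**Remark 2.4.** The comparison concerns exact data and a kernel interpolant that uses the true parameters. For $K=0$ it needs only $\alpha$. The theorems do not cover processes with the symmetry $\overline{f(s)}=f(\bar s)$, nor methods that reflect unstable poles, such as vector fitting.

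## 3. Random Hankel determinants

We express the loss factor through a meromorphic function $\mathcal E$ on the unit disc $\mathbb D$. At distance about $1/n$ from the unit circle $\mathbb T$, simple estimates show that $|\mathcal E|$ is of order $\sqrt n$. The main task is to carry this information across about $\log n$ dyadic scales into the interior.

### 3.1. Notation

The map $z=s/(s+2\alpha)$ sends $\Gamma_\alpha$ onto $\mathbb D$. Let $z_j$ and $a_i$ be the images of $\mathrm i\omega_j$ and $p_i$. The $z_j$ lie, in order, on a fixed compact circular arc in $\mathbb D$.

Write $\mathcal P_k$ for the polynomials of degree at most $k$. For $P=\prod(\zeta-b)$, write $P^\#=\prod(1-\bar b\zeta)$. Put $\mu=\lfloor n/2\rfloor$, $m=\mu-K$, and
$$\Pi=\prod_{j=1}^n(\zeta-z_j),\quad q=\prod_{i=1}^K(\zeta-a_i),\quad\chi=(1-\zeta)^{n-2\mu},\quad w=\frac{\chi q^2}{\Pi},\quad B=\frac{\Pi}{\Pi^\#}\Big(\frac{q^\#}q\Big)^2 .$$
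The function $w$ has a zero of order $2m$ at infinity, and $|B|=1$ on $\mathbb T$. There is a zero-free holomorphic function $\kappa$ on $\mathbb C\setminus\mathbb T$ with
$$\kappa^2=wB\ \text{ inside }\mathbb T,\qquad\kappa^2=w\ \text{ outside }\mathbb T.$$
On $\mathbb T$ we have $|\kappa|^2=|w|$ from both sides.

Let $\xi_j$, $j\in\mathbb Z$, be independent standard complex Gaussian variables. White noise on $\mathbb T$ is the linear map $W(F)=\sum_j\xi_j\widehat F(-j-1)$. For a nonzero rational function $v$ without poles on $\mathbb T$, set
$$D_k[v]=\det\big(W(\zeta^{i+j}v)\big)_{0\le i,j<k}.$$
The $2k-1$ distinct entries form a nondegenerate Gaussian vector, so $D_k[v]\ne0$ almost surely. Let $G$ be the reproducing kernel of the bilinear form $W(vP_1P_2)$ on $\mathcal P_{k-1}$, so that $W(v\,G(x,\cdot)P)=P(x)$.

We use two algebraic facts. By Heine's formula [18, §2.2], the polynomial $x\mapsto D_k[(\zeta-x)v]$ lies in $\mathcal P_k$ and is orthogonal to $\mathcal P_{k-1}$ for this form. By Cramer's rule,
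$$G(y,y)=D_{k-1}[(\zeta-y)^2v]\,/\,D_k[v]. \tag{3.1}$$

Define
$$Q(x)=D_m[(\zeta-x)w],\qquad R(x)=D_{m+1}[w/(\zeta-x)],$$
$$V=\kappa Q,\qquad U=R/\kappa,\qquad\mathcal E=U/V,\qquad X=\log|\mathcal E|-\tfrac12\log n .$$
Then
$$W\Big(\frac{wQP}{\zeta-x}\Big)=P(x)R(x),\qquad P\in\mathcal P_m,\ x\notin\mathbb T. \tag{3.2}$$
Indeed, orthogonality shows that the left side is $P(x)$ times a number independent of $P$. So $Q$ is that number times the kernel $G(x,\cdot)$ of the weight $w/(\zeta-x)$, and (3.1) identifies the number as $R(x)$.

### 3.2. A priori bounds

Put $d(x)=\big||x|-1\big|$. In this subsection and the next, $z\in\mathbb D$ is a point with $d:=d(z)\ge1/n$, and $\ell(x)=d+|x-z|$. The triple $(\varepsilon,v,k)$ stands for either
$$\big(1,\ (\zeta-z)w,\ m\big)\qquad\text{or}\qquad\big(-1,\ w/(\zeta-z),\ m+1\big),$$
so that $D_k[v]$ is $Q(z)$ or $R(z)$. In the next two lemmas,
$$|y|\le2,\qquad d(y)\ge\frac1{2n},\qquad|x-y|\le\frac{d(y)}2. \tag{3.3}$$

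**Lemma 3.1.** *For both triples the following hold.*

i) $\displaystyle\ \mathsf E\left|\frac{\kappa(x)}{\kappa(y)}\,\frac{D_k[v(\zeta-x)/(\zeta-y)]}{D_k[v]}\right|\le C\,(n\,d(y))^{3/4}$.

ii) *If $y\in\mathbb D$, then $\gamma(y)=\kappa(y)^2\ell(y)^\varepsilon G(y,y)$ satisfies*
$$\mathsf E|\gamma(y)|\le C\,d(y)^{-1/2},\qquad\mathsf E|1/\gamma(y)|\le Cn^{3/2}d(y)^2 .$$

For $\varepsilon=-1$ we have $\gamma(z)=1/(d\,\mathcal E(z))$. Hence
$$\mathsf E\,e^{|X(z)|}\le C\qquad\text{when }d=2/n. \tag{3.4}$$

Call $\Psi:\mathbb R\to\mathbb R$ a *ramp* if it is smooth, $\Psi=0$ near $-\infty$, $\Psi'=1$ near $+\infty$, and $0\le\Psi''\le1$. A ramp defines the semi-inner product
$$\langle Z_1,Z_2\rangle_\Psi=\mathsf E\big(\Psi''(X(z))\,Z_1\overline{Z_2}\big).$$
No constant below depends on the ramp.

**Lemma 3.2.** $\displaystyle\ \left\|\frac{V(x)U(y)}{V(z)U(z)}\right\|_\Psi\le C\,\frac{\ell(y)}{d(y)}\,(n\,d(y))^{3/4}$.

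What matters in both lemmas is that the exponent $3/4$ is smaller than $1$.

### 3.3. The sum rule

Set $H(x)=U(x)V(x)/\big(U(z)V(z)\big)$.

**Proposition 3.3 (Sum rule).** *For every ramp $\Psi$ and $|x-z|\le d/4$,*
$$\left\|\frac{H(x)-1}{x-z}\right\|_\Psi^2=\frac{1+O\big((nd)^{-1/4}+\|1\|_\Psi\big)}{(1-|x|^2)^2},$$
*where the quotient means $H'(z)$ if $x=z$.*

**Corollary 3.4.** *The functions $\mathsf E\log|Q|$ and $\mathsf E\log|R|$ are smooth near $z$. Both have Laplacian*
$$\frac{1+O((nd)^{-1/4})}{(1-|z|^2)^2}$$
*at $z$. After division by $2\pi$, this is the expected density of the zeros of $Q$ and of $R$.*

Zeros and poles of $\mathcal E$ therefore balance in the mean, which gives part i) of Theorem 2.2. For part ii) we need to know that $\mathcal E$ takes intermediate values almost as often as it takes the values $0$ and $\infty$.

**Proposition 3.5.** *Let $L=(\log n)^{2/3}$, let $\Psi$ be a ramp with $\Psi''\le1/L$, and let $d\ge2/n$. Then*
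$$\left\|\frac{\mathcal E'(z)}{\mathcal E(z)}\right\|_\Psi^2\ge\frac{1-C(nd)^{-1/4}-CL^{-1/2}}{(1-|z|^2)^2}.$$

### 3.4. Relation to the interpolants

**Proposition 3.6.** *Almost surely, $r_n$ exists and is unique, and its poles in $\Gamma_\alpha$ correspond to the zeros in $\mathbb D$ of a polynomial $Q_f$ with the following property. Let $z$ range over a compact subset of $\overline{\mathbb D}\setminus\{a_1,\dots,a_K\}$, with $d(z)\ge1/n$. Then*
$$\log|Q_f(z)|=\log|q(z)Q(z)|+\text{const}+\epsilon_1(z),$$
*where the constant does not depend on $z$. If $z$ is the image of a point $s$ that is not a training point, then*
$$\log\lambda_n(s)=\log|\mathcal E(z)|+\log\left(\sqrt{1-|z|^2}\;\Big|\frac{q^\#(z)}{q(z)}\Big|^2\right)-\log|\xi'|+\epsilon_2(z).$$
*Here $\xi'$ is a standard complex Gaussian variable, and $\mathsf E\,\epsilon_j(z)^2\le Ce^{-cn}$ for $j=1,2$.*

## 4. Conclusion

For responses with a dense Gaussian background of resonances, rational interpolation and Szegő kernel interpolation converge at the same exponential rate. Their errors differ by a factor $n^{1/2+o(1)}$ in favour of the kernel. No deterministic placement of the samples in the band removes this factor or the unstable poles of the rational interpolant. This explains, in an idealized model, the ordering observed in [4].

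Several questions remain. We expect that $\log\lambda_n(s)-\frac12\log n$ is bounded in probability, but we have only proved the bound $(\log n)^{2/3}$. The proofs use the phase invariance of complex white noise, so the complex/real model of [4] requires a further idea. The effect of estimating the parameters of the kernel interpolant has not been considered.

## Appendix A. Proofs

### A.1. Auxiliary estimates

Assume (3.3). Integrals over $\mathbb T$ and the norm $\|\cdot\|$ refer to normalized arc length. Note that $\ell(y)\ge d(y)$, $\ell(x)\asymp\ell(y)$ and $d(x)\asymp d(y)$. Moreover, $\ell(\zeta)\asymp|1-\bar z\zeta|$ for $|\zeta|\le1$ and $\ell(\zeta)\asymp|\zeta-z|$ for $|\zeta|\ge1$.

*Smoothing the noise.* Let $\mathcal F$ be the space of strictly proper rational functions with denominator $\Pi(\zeta)(\zeta-z)(\zeta-y)$. If $|y|>1$, a factor unimodular on $\mathbb T$ moves the pole $y$ to $1/\bar y$. The Takenaka–Malmquist construction then gives an orthonormal basis $(e_j)$ of $\mathcal F$ with
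$$\sum_j|e_j(\zeta)|^2=\sum_b\frac{1-|b|^2}{|\zeta-b|^2}\le Cn,\qquad\zeta\in\mathbb T,$$
where $b$ runs over the poles. Put $\dot W=\sum_j\bar e_jW(e_j)$. Simultaneously for all $F\in\mathcal F$,
$$\|F\|_\infty\le C\sqrt n\,\|F\|,\qquad W(F)=\int_{\mathbb T}F\dot W,\qquad\mathsf E|\dot W(\zeta)|^2\le Cn. \tag{A.1}$$

*Point evaluations.* Let $\Lambda(x)=\sup\{|P(x)|:P\in\mathcal P_{2k-2},\ \|vP\|\le1\}$. Then
$$|\kappa(x)|^2\ell(x)^\varepsilon\Lambda(x)\le C\,d(x)^{-1/2},\qquad|\kappa|^2\ell^\varepsilon\Lambda\le C\sqrt n\ \text{ on }\mathbb T. \tag{A.2}$$
The second bound follows from (A.1). The first is the evaluation bound of the Hardy space $H^2$. Apply it to $P\kappa^2(1-\bar z\zeta)^\varepsilon$ inside $\mathbb T$ and to $vP$ outside.

*A peak polynomial.* There is a polynomial $u\in\mathcal P_m$, of degree less than $m$ if $y\in\mathbb D$, such that
$$u(y)=1,\qquad|\kappa u|(x)\le C|\kappa(y)|,\qquad\int_{\mathbb T}|\kappa u|\,\ell^{\pm1/2}\le C|\kappa(y)|\,\ell(y)^{\pm1/2}d(y). \tag{A.3}$$

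Suppose first that $y\in\mathbb D$. Split the Blaschke product with zeros $z_2,z_4,\dots,z_{2m}$ into three factors $\Theta_i$, each of degree at least $\lfloor m/3\rfloor$. Set
$$u(\zeta)=\text{const}\cdot\prod_{j=1}^m(1-\bar z_{2j}\zeta)\ \prod_{i=1}^3\frac{1-\overline{\Theta_i(y)}\Theta_i(\zeta)}{1-\bar y\zeta},\qquad u(y)=1 .$$
This is a polynomial of degree at most $m-3$.

Since $\sum_j|z_{2j}-z_{2j-1}|\le C$, we have $|\kappa|\prod_j|1-\bar z_{2j}\zeta|\asymp|\chi|^{1/2}$ on $\overline{\mathbb D}$. Also $|\Theta_i(y)|\le e^{-cn\,d(y)}\le1-c$, and $|\chi(\zeta)/\chi(y)|\le2|\zeta-y|/d(y)$ on $\mathbb T$. Therefore
$$|\kappa u|(\zeta)\le C|\kappa(y)|\,\big(d(y)/|\zeta-y|\big)^{5/2},\qquad\zeta\in\mathbb T .$$
For $|y|>1$ the same bound follows by the reflection $u\mapsto\zeta^m\overline{u(1/\bar\zeta)}$, because $|\kappa(\zeta)|=|\zeta|^{-m}|\kappa(1/\bar\zeta)|$ outside $\mathbb T$.

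The maximum principle now gives the bound at $x$. The integral with exponent $+\frac12$ is bounded using $\ell(\zeta)\le2\ell(y)|\zeta-y|/d(y)$. For the exponent $-\frac12$, the set where $\ell(\zeta)\ge\ell(y)/2$ causes no difficulty. On its complement we have $|\zeta-y|\ge\ell(y)/2$, and the integral of $(\ell(y)/\ell)^{1/2}$ is at most $C\ell(y)$. This proves (A.3).

*A moment bound.* For any points $x_1,x_2$,
$$\|G(x_1,x_2)\|_{L^{3/2}}\le C\sqrt{\Lambda(x_1)\Lambda(x_2)}. \tag{A.4}$$
The same bound holds for the reproducing kernel $G_0$ of the subspace $\{P\in\mathcal P_{k-1}:P(y)=0\}$.

To see this, put $t_i=1/(\sqrt2\,\Lambda(x_i))$. The form $\|vP\|^2-\sum_i t_i^2|P(x_i)|^2$ is nonnegative on $\mathcal P_{2k-2}$. Hence, in law,
$$W(vP)=W'(P)+\eta_1t_1P(x_1)+\eta_2t_2P(x_2),$$
with independent Gaussian terms and standard $\eta_1,\eta_2$. On either space, the determinant $D$ of the bilinear form is affine in each $\eta_i$. With $G_{ij}=\sqrt{t_it_j}\,G(x_i,x_j)$, we have
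$$G_{ii}=\frac{\partial_iD}D,\qquad G_{12}^2=\frac{\partial_1D}D\left(\frac{\partial_2D}D-\frac{\partial_2\partial_1D}{\partial_1D}\right).$$
Each quotient is zero or has the form $1/(\eta_i+a)$ with $a$ independent of $\eta_i$. Its $L^{3/2}$ norm is therefore bounded, and the Cauchy–Schwarz inequality gives (A.4).

### A.2. Proof of Lemma 3.1

i) We claim that
$$\frac{D_k[v(\zeta-x)/(\zeta-y)]}{D_k[v]}=u(x)-(x-y)\,W\Big(\frac{v\,G(x,\cdot)\,u}{\zeta-y}\Big).$$
As functions of $x$, both sides lie in $\mathcal P_k$, equal $1$ at $y$, and are orthogonal to $\mathcal P_{k-1}$ for the weight $v/(\zeta-y)$. Since $D_k[v]\ne0$, only one polynomial has these properties.

By (A.1), Hölder's inequality, (A.4) and (A.2),
$$\mathsf E\left|\kappa(x)\,W\Big(\frac{v\,G(x,\cdot)\,u}{\zeta-y}\Big)\right|\le\frac{Cn^{3/4}d(y)^{-1/4}}{d(y)\,\ell(y)^{\varepsilon/2}}\int_{\mathbb T}|\kappa u|\,\ell^{\varepsilon/2}.$$
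Now (A.3) gives i).

We record a consequence. Differentiate at $x=y$, using Jacobi's formula for the determinant and Cauchy's estimate. This yields
$$\mathsf E\left|W\Big(\frac{v\,G(\zeta,\zeta)}{\zeta-y}\Big)-\frac{\kappa'(y)}{\kappa(y)}\right|\le C\,\frac{(n\,d(y))^{3/4}}{d(y)}. \tag{A.5}$$

ii) The first bound follows from (A.4) and (A.2). For the second, the Schur complement formula and (A.1) give
$$\frac1{G(y,y)}=W(vu^2)-\iint_{\mathbb T^2}G_0(\zeta,\zeta')\,(vu\dot W)(\zeta)\,(vu\dot W)(\zeta').$$
Put $I=\int_{\mathbb T}|v|^{1/2}|u|$. By Hölder's inequality, (A.4) and (A.2), the double integral has $L^1$ norm at most $Cn^{3/2}I^2$. By (A.1),
$$\|vu^2\|^2\le\|vu^2\|_\infty^{3/2}I\le Cn^{3/4}\|vu^2\|^{3/2}I,$$
so $\mathsf E|W(vu^2)|\le\|vu^2\|\le Cn^{3/2}I^2$ as well. Finally, (A.3) gives $I^2\le C|\kappa(y)|^2\ell(y)^\varepsilon d(y)^2$. ∎

### A.3. Proof of Lemma 3.2

Take $\varepsilon=-1$ and put $F_0=vQ^2$. By (3.2), $G(z,\cdot)=Q/R(z)$ and $W(F_0)=U(z)V(z)$. Under a variation $\delta W$ we have $\delta G(z,z)=-\delta W(v\,G(z,\cdot)^2)$. Consequently
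$$\delta\log\mathcal E(z)=\delta W(F_0)/W(F_0). \tag{A.6}$$

Fix a point $x'$. The functional $vP\mapsto P(x')/\Lambda(x')$ on $v\mathcal P_{2m}$ is represented by a unit vector. Let $\eta$ be the value of $W$ on that vector, and condition on the orthogonal part of $W$. Then $Q(z)$ and $R(z)$ are affine in $\eta$, so the map $\eta\mapsto\mathcal E(z)$ is injective or constant. A change of variables gives
$$\int_{\mathbb C}\Psi''(X(z))\,|\partial_\eta\log\mathcal E(z)|^2\,\mathrm dA(\eta)\le2\pi\int_{\mathbb R}\Psi''=2\pi .$$
By (A.6), $\partial_\eta\log\mathcal E(z)=Q(x')^2/(\Lambda(x')W(F_0))$.

Let $Y=W(F)$ with $\|F\|\le1$. Then $Y=Y'+a\eta$, where $|a|\le1$ and $Y'$ is independent of $\eta$. Since $e^{-|\eta|^2}(1+|Y|^2)^2\le C(1+|Y'|^4)$, we obtain
$$\left\|(1+|Y|^2)\,\frac{V(x')^2}{W(F_0)}\right\|_\Psi\le C|\kappa(x')|^2\Lambda(x').$$
Use this with $x'=x$, and with $x'=\zeta\in\mathbb T$ and $Y$ proportional to $\dot W(\zeta)$. The Cauchy–Schwarz inequality and (A.2) yield
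$$\left\|\frac{V(x)\,|V(\zeta)|\,\dot W(\zeta)}{W(F_0)}\right\|_\Psi\le Cn^{3/4}d(y)^{-1/4}\ell(y)^{1/2}\ell(\zeta)^{1/2}.$$

On the other hand, (3.2) with $P=u$ and (A.1) give
$$|U(y)|\le\frac1{|\kappa(y)|\,d(y)}\int_{\mathbb T}|V|\,|\kappa u|\,|\dot W| .$$
Minkowski's inequality and (A.3) complete the proof. ∎

### A.4. Proof of Proposition 3.3

*Step 1: a commutator identity.* Let $S$ and $T$ be differential operators on $\mathbb T$ with smooth coefficients. Let $\partial_S$ be the holomorphic derivation with $\partial_SW(F)=W(SF)$. For a function $\Phi$ of finitely many variables $W(F_j)$, put
$$\mathcal H(S,T)=\mathsf E\sum_{j,l}\partial_j\bar\partial_l\Phi\;W(SF_j)\,\overline{W(TF_l)} .$$
Then, with adjoints taken in $L^2(\mathbb T)$,
$$\mathcal H(S,T)-\mathcal H(T^*,S^*)=\mathsf E\,\partial_{[T^*,S]}\Phi. \tag{A.7}$$

To prove this, compress the operators to a finite-dimensional space containing the $F_j$ and their images under all products of at most two of $S,T,S^*,T^*$. Unitary invariance of the Gaussian measure gives $\mathsf E\,\bar\partial_TZ=\mathsf E\,\partial_{T^*}Z$ when $T^*=-T$. By conjugate linearity this holds for all $T$. Taking $Z=\partial_S\Phi$ gives $\mathcal H(S,T)=\mathsf E\,\partial_{T^*}\partial_S\Phi$, and (A.7) follows. Every term pairs $\Phi$ with a polynomial times a Gaussian density, so (A.7) holds for tempered distributions $\Phi$.

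We apply it to the plurisubharmonic function
$$\Phi=\log|Q(z)|+\Psi(X(z)),$$
which depends only on the restriction of $W$ to $w\mathcal P_{2m}/(\zeta-z)$. It is smooth outside the set $\{Q(z)=R(z)=0\}$.

This set has codimension at least two. Indeed, $\{R(z)=0\}$ is the set of singular Hankel forms on $\mathcal P_m$. The forms with a prescribed null polynomial make up a vector bundle over the projective space of $\mathcal P_m$, so this hypersurface is irreducible. It is not contained in $\{Q(z)=0\}$, because in the basis $(\zeta-z)^j$ the number $Q(z)$ is the cofactor of a free corner entry of $R(z)$.

A closed positive $(1,1)$-current has no mass on an analytic set of codimension two [7, Chapter III]. Thus, writing $A_S=\partial_S\log\mathcal E(z)$, we have
$$4\mathcal H(S,T)=\langle A_S,A_T\rangle_\Psi,\qquad2\partial_S\Phi=(1-\Psi')\,\partial_S\log Q(z)+\Psi'\,\partial_S\log R(z). \tag{A.8}$$
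By (A.6), $A_S=W(SF_0)/W(F_0)$.

*Step 2: contour formulas.* Put $\rho=\zeta B'/B$. On $\mathbb T$ this function is real and equals $\sum_j(1-|z_j|^2)/|\zeta-z_j|^2+O(1)$. Hence there is a constant $c_0\in(0,\frac14]$ such that $1/\rho$ is holomorphic and $O(1/n)$ on the annulus $1-2c_0\le|\zeta|\le(1-2c_0)^{-1}$.

Let $\oint_-$ and $\oint_+$ denote $\frac1{2\pi\mathrm i}\int\mathrm dy$ over circles just inside and just outside $\mathbb T$, and let $\oint=\oint_--\oint_+$. If $h$ is holomorphic near $\mathbb T$, then $h(\zeta)=\oint h(y)/(\zeta-y)$ on $\mathbb T$. By (3.2),
$$W(hwQP)=\oint hPR,\qquad P\in\mathcal P_m .$$

Apply this with $P=Q$ and $P=Q'$. Note that $2\kappa'/\kappa$ equals $w'/w+B'/B$ inside $\mathbb T$ and $w'/w$ outside. We get
$$\frac{W(hF_0)}{W(F_0)}=\oint\frac{hH}{y-z}, \tag{A.9}$$
and, provided $h(1)=0$,
$$-\frac{W(h\zeta F_0')}{W(F_0)}=\oint_-\frac{h\rho H}{y-z}-\oint\frac{h\,y}{y-z}\left(\frac{2V'U}{W(F_0)}-\frac H{y-z}\right). \tag{A.10}$$
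The condition $h(1)=0$ ensures that $hw'/w$ is holomorphic near $\mathbb T$.

*Step 3: choice of operators.* Put
$$\phi(\zeta)=\frac1{\zeta-x}-\frac1{1-x},\qquad\tilde\phi(\zeta)=\frac\zeta{1-\bar x\zeta}-\frac1{1-\bar x}.$$
Both functions vanish at $1$, and $\tilde\phi=\bar\phi$ on $\mathbb T$. Define $TF=\phi F$ and $SF=-(\phi/\rho)\,\zeta F'$. Then
$$T^*F=\tilde\phi F,\qquad S^*F=-\zeta\,(\tilde\phi F/\rho)',\qquad[T^*,S]F=\psi F\quad\text{with }\psi=\zeta\phi\tilde\phi'/\rho .$$

We estimate all error terms on the following contours. If $d<c_0/4$, move the inner circle to $\{|y|=1-c_0\}\cup\{|y-z|=d/2\}$. Otherwise move it to $\{|y|=1-c_0/8\}$. Move the outer circle to the reflection of the inner contour in $\mathbb T$.

Each of these circles has a length $\delta\ge cd$, and on it
$$d(y)\asymp\ell(y)\asymp|y-z|\asymp\delta,\qquad|\phi|+|\tilde\phi|\le C/d,\qquad|\tilde\phi'|\le C/\delta^2 .$$
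Lemma 3.2 and Cauchy's estimate give there
$$\|H(y)\|_\Psi\le C(n\delta)^{3/4},\qquad\big\|V'(y)U(y)/W(F_0)\big\|_\Psi\le C(n\delta)^{3/4}/\delta .$$

Put $\epsilon=(nd)^{-1/4}$. For $h=\phi/\rho$ and $h=\tilde\phi/\rho$, each circle contributes at most
$$C\,\delta\cdot\frac1{nd}\cdot\frac1\delta\cdot\frac{(n\delta)^{3/4}}\delta\le\frac{C\epsilon}d$$
to the $\Psi$-norm of the last term of (A.10). The same bound holds for (A.9) with $h=\zeta(\tilde\phi/\rho)'$, since then $|h|\le C/(nd\delta)$.

The main terms follow from residues and (3.2):
$$\oint_-\frac{\phi H}{y-z}=\frac{H(x)-1}{x-z}-\frac1{1-x}=A_T,\qquad\oint_-\frac{\tilde\phi H}{y-z}=\tilde\phi(z).$$
Therefore
$$\|A_S-A_T\|_\Psi\le C\epsilon/d,\qquad\|A_{S^*}\|_\Psi\le C(\epsilon+\|1\|_\Psi)/d. \tag{A.11}$$

Next, for both triples, Jacobi's formula gives
$$\partial_{[T^*,S]}\log D_k[v]=W\big(\psi v\,G(\zeta,\zeta)\big)=\oint\psi(y)\,W\Big(\frac{v\,G(\zeta,\zeta)}{\zeta-y}\Big).$$
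On the contours, $|\psi|\le C/(nd\delta^2)$. By (A.5), the last integral therefore differs by at most $C\epsilon/d^2$ in $L^1$ from
$$\oint\psi\,\frac{\kappa'}\kappa=\frac12\oint_-\psi\,\frac{B'}B=\frac12\oint_-\phi\tilde\phi'=\frac1{2(1-|x|^2)^2}.$$

*Step 4: conclusion.* Equations (A.7) and (A.8) now give
$$\langle A_S,A_T\rangle_\Psi-\langle A_{T^*},A_{S^*}\rangle_\Psi=(1-|x|^2)^{-2}+O(\epsilon/d^2).$$
Since $[T^*,T]=0$, they also give $\|A_{T^*}\|_\Psi=\|A_T\|_\Psi$. This norm is finite by (A.9) and Lemma 3.2. Using (A.11), we find
$$\|A_T\|_\Psi^2=(1-|x|^2)^{-2}+O\big(\epsilon/d^2+(\epsilon+\|1\|_\Psi)\,\|A_T\|_\Psi/d\big).$$
Because $\epsilon\le1$ and $\|1\|_\Psi\le1$, this implies $\|A_T\|_\Psi\le C/d$. Substituting back gives the asserted estimate for $A_T$. The constant $1/(1-x)$ has $\Psi$-norm at most $C\|1\|_\Psi/d$, so removing it does not change the form of the error. ∎

### A.5. Proof of Corollary 3.4

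Replace $\Psi$ by $\Psi(\cdot-\theta)$. As $\theta\to+\infty$, the function $\Phi$ of A.4 tends to $\log|Q(z)|$ as a tempered distribution. As $\theta\to-\infty$, it tends to $\log|R(z)|$ after subtraction of constants. In both cases $\|1\|_\Psi\to0$.

Let $T$ be multiplication by $1/(\zeta-z)$, so that $A_T=H'(z)$. By Proposition 3.3, both limits satisfy
$$4\mathcal H(T,T)=\frac{1+O((nd)^{-1/4})}{(1-|z|^2)^2}.$$

We obtain $Q(x)$ from $Q(z)$, and $R(x)$ from $R(z)$, by replacing $W(F)$ with
$$W\Big(\Big(\frac{\zeta-x}{\zeta-z}\Big)^{\pm1}F\Big).$$
This expression is holomorphic in $x$, with derivative $\mp W(TF)$ at $z$. The Gaussian density of the matrix entries is nondegenerate and depends smoothly on $x$. Hence $\mathsf E\log|Q(x)|$ and $\mathsf E\log|R(x)|$ are smooth. By the chain rule, their Laplacians at $z$ equal $4\mathcal H(T,T)$. ∎

### A.6. Proof of Proposition 3.5

Use the variable $t$ defined by $x=z+td/8$, and normalize $U$ and $V$ to equal $1$ at $t=0$. Then $H=UV$. With derivatives taken in $t$, put
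$$b=U'(0)+V'(0),\qquad b_-=U'(0)-V'(0),$$
$$M=\max_{|t|\le1}|H-1|,\qquad M'=\max_{|t|\le1}\max(|U|,|V|).$$
Thus $b=H'(0)$ and $b_-=\mathcal E'(0)/\mathcal E(0)$. Since $\|1\|_\Psi\le L^{-1/2}$, Proposition 3.3 reduces the claim to
$$\mathsf E\big[\Psi''(X(z))\,(|b|^2-|b_-|^2)\big]\le CL^{-1/2}. \tag{A.12}$$

Apply Proposition 3.3 and Lemma 3.1 i) on $|t|=2$, followed by Cauchy's formula. For $V$ the lemma is used with $\varepsilon=1$ and the pair $(x,z)$, and for $U$ with $\varepsilon=-1$ and the pair $(z,x)$. This gives
$$\|b\|_\Psi\le\|M\|_\Psi\le C,\qquad\mathsf EM'\le C(nd)^{3/4}. \tag{A.13}$$
Let $\vartheta$ be the smallest modulus of a zero of $H$ in $|t|<1$, with $\vartheta=1$ if there is none. Corollary 3.4 gives $\mathsf P(\vartheta<\theta)\le C\theta^2$ for $0<\theta\le1$.

Put $N=L^{1/4}$ and $N'=(\log n)^3$. Suppose that $M\le N|b|$ and $|b|\ge16N$. The Schwarz lemma gives $|H-1-bt|\le2N|b||t|^2$. For $4/|b|\le|t|\le1/(4N)$ this is smaller than $|1+bt|$. By Rouché's theorem, $H$ then has exactly one zero in $|t|<1/(4N)$, and $\vartheta\le4/|b|$.

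We split the expectation in (A.12) into three parts.

*Case 1: $M>N|b|$.* Here $|b|^2\le M^2/N^2$, so the contribution is at most $C/N^2$.

*Case 2: $M\le N|b|$ and $|b|\le N'$.* Here $|b|^2\le256N^2+\min(16/\vartheta^2,N'^2)$. Since $\Psi''\le1/L$, the contribution is at most $C(N^2+\log N')/L$.

*Case 3: $M\le N|b|$ and $|b|>N'$.* One of $U$ and $V$ has no zero in $|t|<1/(4N)$. Let $b_0$ be its derivative at $0$. The Borel–Carathéodory inequality for its logarithm gives $|b_0|\le8N\log M'$. Since $|b_-|=|b-2b_0|$,
$$|b|^2-|b_-|^2\le32N|b|\log M'\le32N\,N'^{-1/2}\,|b|^{3/2}\log M' .$$
By (A.13), $\mathsf E(\log M')^4\le C(\log n)^4$. Hölder's inequality bounds the contribution by $CN\,N'^{-1/2}\log n$.

All three bounds are $O(L^{-1/2})$, which proves (A.12). ∎

### A.7. Proof of Proposition 3.6

*Transfer to the disc.* If $z$ and $z'$ are the images of $s$ and $s'$, then
$$k_\alpha(s,s')=\frac{(1-z)(1-\bar z')}{4\pi\alpha\,(1-z\bar z')}.$$
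After scaling we may therefore write $f(s)=(1-z)g(z)$, where
$$g(z)=\sum_{j\ge0}\xi_jz^j+\sum_{i=1}^K\frac{c_i}{z-a_i},\qquad c_i\ne0 .$$
The conditional covariance of $g$ is the reproducing kernel of $(\Pi/\Pi^\#)H^2$. Hence
$$f(s)-\hat f_n(s)=(1-z)\,\frac{\Pi(z)}{\Pi^\#(z)}\,\frac{\xi'}{\sqrt{1-|z|^2}}. \tag{A.14}$$

*The rational interpolant.* Put $W_f(F)=W(F)-\sum_ic_iF(a_i)$. If $F$ is strictly proper with all poles in $\mathbb D\setminus\{a_1,\dots,a_K\}$, then $W_f(F)$ is the sum of the residues of $Fg$ at the poles of $F$. Let $D^f_k$ denote the determinants formed with $W_f$, and set
$$Q_f(x)=D^f_\mu\big[(\zeta-x)\chi/\Pi\big],\qquad R_f(x)=D^f_{\mu+1}\big[\chi/((\zeta-x)\Pi)\big].$$

Let $P\in\mathcal P_{n-1}$ interpolate $\chi gQ_f$ at the $z_j$. The orthogonality of $Q_f$ to $\mathcal P_{\mu-1}$ says exactly that $\deg P\le n-1-\mu$. Almost surely $Q_f$ vanishes neither at $1$ nor at any $z_j$, and then
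$$r_n=\frac{1-z}\chi\cdot\frac P{Q_f}$$
satisfies Definition 2.1. Two such interpolants agree at $2\mu+1$ points of the sphere, so they coincide.

Interpolants of lower degree depend on fewer than $n$ parameters, while the data have a density. Thus $r_n$ has degree exactly $\mu$ almost surely, and no zero of $Q_f$ cancels. The residue formula and the analogue of (3.2) for $W_f$ give
$$f(s)-r_n(s)=\frac{(1-z)\,\Pi(z)}{\chi(z)}\cdot\frac{R_f(z)}{Q_f(z)}. \tag{A.15}$$

*Removing the dominant poles.* For $K=0$ we have $Q_f=Q$ and $R_f=R$. In general, put $v_0=(\zeta-z)^\varepsilon\chi/\Pi$ and $k_0=\mu+(1-\varepsilon)/2$. For $I\subset\{1,\dots,K\}$, put $q_I=\prod_{i\in I}(\zeta-a_i)$. Expanding the rank-one updates by means of (3.1) gives
$$D^f_{k_0}[v_0]=\sum_It_I,\qquad t_I=\prod_{i\in I}\big(-c_iv_0(a_i)\big)\prod_{\substack{i<j\\ i,j\in I}}(a_i-a_j)^2\;D_{k_0-|I|}[q_I^2v_0].$$
Let $t_*$ be the term with $I=\{1,\dots,K\}$. Up to a common nonzero constant, it equals $q(z)Q(z)$ for $\varepsilon=1$ and $R(z)/q(z)$ for $\varepsilon=-1$.

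Let $G_I$ and $B_I$ be the objects of Section 3 with $q$ replaced by $q_I$. For $i\notin I$,
$$t_{I\cup\{i\}}/t_I=-c_i\,(q_I^2v_0)(a_i)\,G_I(a_i,a_i).$$
Lemma 3.1 ii) with $y=a_i$ therefore gives
$$\mathsf E\,|t_I/t_{I\cup\{i\}}|\le Cn^{3/2}|B_I(a_i)|\le Ce^{-cn}.$$
By Markov's inequality, $Y=\log|D^f_{k_0}[v_0]/t_*|$ is $O(e^{-cn})$ outside an event of probability $O(e^{-cn})$.

To control that event, we use the inequality of Carbery and Wright [6, Theorem 8]. It states that a nonzero polynomial $Z$ of degree at most $n$ in Gaussian variables satisfies
$$\mathsf P\big(|Z|\le t\,\|Z\|_{L^2}\big)\le Cn\,t^{1/n},\qquad t>0.$$
Together with Markov's inequality, it bounds the $L^4$ norm of $\log(|Z|/\|Z\|_{L^2})$ by $Cn^2$. So $Y$ lies within $Cn^2$ of a constant in $L^4$. That constant is $O(n^2)$, because $|Y|\le1$ with probability at least $\frac12$. The Cauchy–Schwarz inequality now gives $\mathsf EY^2\le Ce^{-cn}$.

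This proves the formula for $\log|Q_f|$. Finally, $\Pi R/(\chi q^2Q)=B\mathcal E$, so dividing (A.15) by (A.14) gives the formula for $\log\lambda_n$. ∎

### A.8. Proof of Theorem 2.2

Let $z_*$ be the image of $s$. By Proposition 3.6, it suffices to show that $|\mathsf EX(z_*)|\le C$ and $\mathsf E|X(z_*)|\le CL$, where $L=(\log n)^{2/3}$.

Let $\mathfrak g$ be the Green function of the disc $\mathbb D_n=\{|z|<1-2/n\}$ with pole $z_*$, normalized by $\Delta\mathfrak g=-\delta_{z_*}$. It is dominated by the Green function of $\mathbb D$, which is $O(d(z))$ near $\mathbb T$. Therefore
$$\int_{\mathbb D_n}\mathfrak g\,\frac{(nd)^{-1/4}}{d^2}\,\mathrm dA\le C,\qquad\int_{\mathbb D_n}\frac{\mathfrak g}{d^2}\,\mathrm dA\le C\log n. \tag{A.16}$$

i) Since $\log|\kappa|$ is harmonic in $\mathbb D$, Corollary 3.4 gives $|\Delta\mathsf EX|\le C(nd)^{-1/4}d^{-2}$. By (3.4), $|\mathsf EX|\le C$ on $\partial\mathbb D_n$. Green's formula and (A.16) give $|\mathsf EX(z_*)|\le C$.

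ii) Choose a ramp for which $\Psi''$ is even, supported in $[-L,L]$ and at most $1/L$. Then $t^+\le\Psi(t)\le t^++L$. The function $\log|Q|+\Psi(X)$ is subharmonic in $\mathbb D$, with Laplacian at least $\Psi''(X)\,|\mathcal E'/\mathcal E|^2$.

Apply the Poisson–Jensen formula to this function and to $\log|Q|$, subtract, and take expectations. This gives
$$\mathsf E\Psi(X(z_*))\le\sup_{\partial\mathbb D_n}\mathsf E\Psi(X)+\int_{\mathbb D_n}\mathfrak g\,\Big(\Delta\mathsf E\log|Q|-\big\|\mathcal E'/\mathcal E\big\|_\Psi^2\Big)\,\mathrm dA .$$
By (3.4), Corollary 3.4, Proposition 3.5 and (A.16), the right side is at most
$$L+C+CL^{-1/2}\log n\le CL .$$
Hence $\mathsf EX(z_*)^+\le CL$. Since $|X|=2X^+-X$, part i) completes the proof. ∎

### A.9. Proof of Theorem 2.3

i) Let $\varphi$ be smooth, compactly supported in $\mathbb D$ and constant near each $a_i$. By Proposition 3.6 and Corollary 3.4,
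$$\mathsf E\sum_{Q_f(z)=0}\varphi(z)=\frac1{2\pi}\int\Delta\varphi\;\mathsf E\log|Q_f|\,\mathrm dA\;\longrightarrow\;\sum_i\varphi(a_i)+\int\frac{\varphi\,\mathrm dA}{2\pi(1-|z|^2)^2}.$$
Approximation from above and below extends this to continuous $\varphi$. It remains to note that
$$\frac{\mathrm dA(z)}{(1-|z|^2)^2}=\frac{\mathrm dA(s)}{4(\Re s+\alpha)^2}.$$

ii) Let $y_j$ be the image of $s_j=\alpha+2\mathrm i\alpha j$, and put $d_j=d(y_j)$. Then $1-|y_j|^2=8/(9+4j^2)$. The disc $|z-y_j|\le d_j/16$ corresponds to a subset of $|s-s_j|<\alpha$. These discs are therefore disjoint, and they correspond to points with $\Re s>0$.

Let $j$ run over the integers in $[\eta\sqrt n,\,2\eta\sqrt n]$, so that $nd_j\asymp\eta^{-2}$. Fix a nonzero smooth function $0\le\varphi_0\le1$ supported in $|z|\le1/16$, and set
$$N_j=\sum_{Q(z)=0}\varphi_0\big((z-y_j)/d_j\big).$$
If the constant $\eta>0$ is small enough, Corollary 3.4 gives $\mathsf EN_j\ge c$. Jensen's formula gives $N_j\le\log_2M'$, with $M'$ defined as in A.6 at the point $y_j$. Hence $\mathsf EN_j^2\le C$ by (A.13).

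Define $N_j^f$ in the same way with $Q_f$ in place of $Q$. By Proposition 3.6 and the formula used in i), $\|N_j^f-N_j\|_{L^2}\le Ce^{-cn}$. The sum $Z=\sum_jN_j^f$ therefore satisfies
$$\mathsf EZ\ge c\sqrt n,\qquad\mathsf EZ^2\le Cn .$$
The Paley–Zygmund inequality gives $\mathsf P(Z\ge\frac12\mathsf EZ)\ge c$. Since $r_n$ has at least $Z$ poles with positive real part, the proof is complete. ∎
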